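# Sharp Performance Guarantees for Thresholding in the Co-Sparse Analysis Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the co-sparse analysis model a signal is described by its co-support, the set of rows of a dictionary $\boldsymbol\Omega$ that are orthogonal to it. Peleg and Elad bounded the probability that thresholding recovers this set under Gaussian noise, using the co-sparsity and the Restricted Orthogonal Projection Property (ROPP). In this work we derive a guarantee that holds at every noise level and is asymptotically exact at high signal-to-noise ratio (SNR), for every dictionary and every co-support. Expressed in the parameters of Peleg and Elad, it exceeds their bound whenever that bound is at least $0.036$, and it is within 4 dB of the best possible for large co-rank. Some restriction in this comparison is necessary: we construct dictionaries on which their bound is false. We also determine the failure probability at finite SNR, up to logarithmic factors, for all dictionaries of bounded redundancy. For two-dimensional finite differences we find the exact order of the worst-case SNR requirement.

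## I. Introduction

Removing noise from a signal requires a model of the clean signal. In the synthesis model, the signal is a combination of a few columns of a dictionary. The simplest way of finding these columns is thresholding, for which coherence-based guarantees are available with and without noise [1], [2].

The analysis model [3] assumes instead that $\boldsymbol\Omega\mathbf x$ has many zeros, where $\boldsymbol\Omega\in\mathbb R^{p\times d}$. The $\ell$ vanishing entries confine $\mathbf x$ to a subspace of dimension $r$. Peleg and Elad [4] studied thresholding for a Gaussian signal of variance $\sigma_u^2$ in this subspace, observed in white Gaussian noise of variance $\sigma^2$. Their main result, [4, Theorem 2], is a lower bound on the probability $P_s$ of finding the zeros exactly, in terms of $\ell$ and the ROPP constant $\alpha_r$. We know of no later improvement of it.

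Our aim is to replace this bound by a sharp one. With $Q$ the standard Gaussian tail and $\rho=\sigma/\sqrt{\sigma^2+\sigma_u^2}$, we identify a number $\omega$, depending only on the dictionary and the co-support, such that

$$P_s\ge 2Q(\rho\omega)\quad\text{for all }\rho,\qquad\qquad \lim_{\rho\to0}\frac{1-P_s}{1-2Q(\rho\omega)}=1 .$$

It satisfies $\omega\le(p-\ell)\sqrt{2\ln(2(d-r))}/\alpha_r$, and it can be much smaller. For finite differences, the resulting SNR requirement can be lower than that of [4] by a factor of order $d/r$. We complement the guarantee with converse results, one of which shows that [4, Theorem 2] does not hold as stated.

Sections II and III set up the model, the algorithm and the existing guarantee. Section IV contains the new results and their proofs. Section V relates them to earlier work, and Section VI lists the questions that remain.

## II. The Signal Model and the Dictionary

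### A. Basic Assumptions

The rows $\mathbf w_j^T$ of $\boldsymbol\Omega$ have unit norm. A *co-support* is a set $\Lambda$ of rows whose span contains no other row. Its *co-sparsity* is $\ell=|\Lambda|$ and its *co-rank* is $\operatorname{Rank}(\boldsymbol\Omega_\Lambda)=d-r$. We write

$$k=d-r\ge1,\qquad m=p-\ell\ge1,\qquad \boldsymbol\Pi=\mathbf I-\boldsymbol\Omega_\Lambda^\dagger\boldsymbol\Omega_\Lambda .$$

As in [4], we observe $\mathbf y=\mathbf x+\mathbf e$, where $\mathbf x=\boldsymbol\Pi\mathbf u$, and $\mathbf u\sim N(0,\sigma_u^2\mathbf I)$ and $\mathbf e\sim N(0,\sigma^2\mathbf I)$ are independent. For $j\in\Lambda^C$ let $a_j=\|\boldsymbol\Pi\mathbf w_j\|_2$. The ROPP constant $\alpha_r$ is the smallest $a_j$ over all co-supports of co-rank $k$ and all rows outside them.

### B. Linear Dependencies Outside the Co-Support

Different rows may measure the same feature of $\mathbf x$. We place $i,j\in\Lambda^C$ in one *class* if $\boldsymbol\Pi\mathbf w_i$ and $\boldsymbol\Pi\mathbf w_j$ are parallel, and denote the number of classes by $q\le m$. The signs of the rows are immaterial, so each class $c$ has a unit vector $\mathbf n_c$ with $\boldsymbol\Pi\mathbf w_j=a_j\mathbf n_c$ for $j\in c$. Let $a_c=\min_{j\in c}a_j$, and let $\theta_{cc'}\in[0,\pi/2]$ be the angle between the lines spanned by $\mathbf n_c$ and $\mathbf n_{c'}$.

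The vectors $\mathbf s=\boldsymbol\Pi\mathbf y/\sqrt{\sigma^2+\sigma_u^2}$ and $\mathbf h=(\mathbf I-\boldsymbol\Pi)\mathbf y/\sigma$ are independent and standard Gaussian in their respective subspaces. With $X_c=\mathbf n_c^T\mathbf s$, the scaled coefficients $Y_j=\mathbf w_j^T\mathbf y/\sigma$ are

$$Y_j=\mathbf w_j^T\mathbf h\quad(j\in\Lambda),\qquad\qquad Y_j=\frac{a_j}{\rho}X_c+\mathbf w_j^T\mathbf h\quad(j\in c).\tag{1}$$

## III. Analysis Thresholding

### A. The Algorithm

Thresholding collects rows in increasing order of $|Y_j|$ until they have rank $k$. It returns all rows in their span, and it succeeds if this set is $\Lambda$. This is [4, Algorithm 1] with the refinement step performed in exact arithmetic.

### B. The Existing Guarantee

Theorem 2 of [4] asserts that $P_s\ge P_{PE}(\beta)$ for all $\beta>0$, where

$$P_{PE}(\beta)=g(\beta)^{m+k}\left[2Q\!\left(\frac{\beta\sigma}{\alpha_r\sigma_u}\right)\right]^{m},\qquad g(\beta)=\max\left\{0,\,1-\sqrt{\tfrac{8}{\pi\beta^2}}\,e^{-\beta^2/8}\right\}.\tag{2}$$

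The second factor is derived from the inequality $\Pr\{\min_j|v_j|>\tau\}\ge\prod_j\Pr\{|v_j|>\tau\}$ for centered jointly Gaussian $v_j$. This inequality does not follow from Šidák's lemma. It would imply the Gaussian minimum conjecture, which is false [5]. Section IV-B shows that the assertion itself can fail. The other theorem of [4], which assumes that the nonzero entries of $\boldsymbol\Omega\mathbf x$ are large, is unaffected.

## IV. A Sharp Study of Analysis Thresholding

Section IV-A derives the main guarantee. Section IV-B examines what the ROPP alone can guarantee, Section IV-C gives two-sided bounds at finite SNR, and Section IV-D returns to the main example of [4].

Let $M_n$ be the largest absolute value of $n$ independent standard Gaussians, and let $\mu_n=\mathrm EM_n$. We use three standard facts.

- We have $\mu_n\le\sqrt{2\ln(2n)}$, and $M_n/\sqrt{2\ln n}\to1$ in mean.
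- Šidák's lemma [6] states that $\Pr\{\max_j|v_j|\le\tau\}\ge\prod_j\Pr\{|v_j|\le\tau\}$ for centered jointly Gaussian $v_1,\dots,v_n$. Hence $M_n$ stochastically dominates $\max_j|v_j|$ when the variances are at most one.
- The function $Q$ is convex and log-concave on $[0,\infty)$, so

$$1-\sqrt{2/\pi}\,t\le 2Q(t)\le e^{-\sqrt{2/\pi}\,t},\qquad t\ge0.\tag{3}$$

### A. The Main Guarantee

We start from a condition for success that is both necessary and sufficient. Define

$$T=\min_{\widetilde\Lambda}\ \max_{j\in\widetilde\Lambda}|Y_j|,$$

where $\widetilde\Lambda$ ranges over the sets of $k$ linearly independent rows in $\Lambda$. By (1), $T$ depends on $\mathbf h$ alone. By Šidák's lemma, it is stochastically dominated by $M_k$.

**Lemma 1.** *Almost surely, thresholding succeeds if and only if $|Y_j|>T$ for all $j\in\Lambda^C$.*

*Proof:* The rows of $\Lambda$ first reach rank $k$ at level $T$. If all other rows lie above $T$, the algorithm collects only rows of $\Lambda$ and returns $\Lambda$. If another row lies below $T$, the algorithm collects a row outside $\Lambda$ before it stops. Ties have probability zero, since each $Y_j$ with $j\in\Lambda^C$ has a density given $\mathbf h$. ∎

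Given $\mathbf h$, success therefore means that $\mathbf s$ avoids finitely many planks, that is, regions between two parallel hyperplanes. The next lemma is the Gaussian form of a theorem of Bakaev and Polyanskii [7] on planks in a ball. The proof is theirs, built on Bang's argument [8], with Prékopa's theorem in place of the Brunn–Minkowski inequality.

**Lemma 2.** *Let $\mathbf s$ be standard Gaussian in $\mathbb R^r$. For finitely many unit vectors $\mathbf n_j$, real numbers $b_j$ and $t_j>0$,*

$$\Pr\{|\mathbf n_j^T\mathbf s-b_j|>t_j\text{ for all }j\}\ge2Q\Big(\sum_jt_j\Big).$$

*Proof:* For a sign vector $\epsilon$ let $\mathbf v_\epsilon=\sum_j\epsilon_jt_j\mathbf n_j$. Given $\mathbf z\in\mathbb R^r$, take the first $\epsilon$, in a fixed order, that maximizes $\|\mathbf z+\mathbf v_\epsilon\|_2^2-2\sum_j\epsilon_jt_jb_j$. Set $\mathbf z'=\mathbf z+\mathbf v_\epsilon$. Flipping the $j$th sign cannot increase the objective, which gives $\epsilon_j(\mathbf n_j^T\mathbf z'-b_j)\ge t_j$.

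Thus $\mathbf z'$ lies outside the open planks, and it determines $\epsilon$ and hence $\mathbf z$. The map $\mathbf z\mapsto\mathbf z'$ is therefore an injective piecewise translation. With $\phi$ the density of $\mathbf s$, the probability in question is at least

$$G(\mathbf t)=\int\min_\epsilon\phi\Big(\mathbf z+\sum_j\epsilon_jt_j\mathbf n_j\Big)\,d\mathbf z .$$

The integrand is log-concave in $(\mathbf z,\mathbf t)$. Marginals of log-concave functions are log-concave [9], so $G$ is log-concave. At each vertex of the simplex $\{\mathbf t\ge0:\sum_jt_j=v\}$ it equals $(2\pi)^{-1/2}\int e^{-(|z|+v)^2/2}dz=2Q(v)$. Hence $G\ge2Q(v)$ on the whole simplex. ∎

This suggests measuring a co-support by the total width of its planks.

**Definition 1.** For each class $c$ let

$$F_c=\{t\in\mathbb R:\ |a_jt+\mathbf w_j^T\mathbf h|\le T\text{ for some }j\in c\}.$$

Let $W=\frac12\sum_c|F_c|$, where $|F_c|$ denotes length. The *confusion width* of $\Lambda$ is $\omega=\mathrm EW$.

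The distribution of $W$ does not depend on $\sigma$ or $\sigma_u$.

**Theorem 1.** *For every dictionary, every co-support and all $\sigma,\sigma_u>0$,*

$$P_s\ \ge\ \mathrm E\,[2Q(\rho W)]\ \ge\ 2Q(\rho\omega).\tag{4}$$

*For every fixed dictionary and co-support,*

$$1-P_s=\sqrt{2/\pi}\;\omega\rho+O(\rho^2)\qquad\text{as }\rho\to0.\tag{5}$$

*Moreover,*

$$\omega\le\min\Big\{\mu_k\sum_{j\in\Lambda^C}\frac1{a_j},\ \ \sum_c\frac{\mu_k+\mu_{|c|}}{a_c}\Big\}.\tag{6}$$

We comment on the statement before proving it. By (5), there is no dictionary and co-support for which $\omega$ in (4) can be replaced by a smaller constant. Nor can the function $2Q$ be increased at any point. Indeed, for $\boldsymbol\Omega=\mathbf I$ and $r=1$ we have $P_s=\mathrm E[2Q(\rho M_k)]$ and $\omega=\mu_k$, while $M_k/\mu_k\to1$ as $k\to\infty$.

The theorem also shows two benefits of linear dependencies that $\ell$ does not record. Dependencies within $\Lambda$ give more choices of $\widetilde\Lambda$, which reduces $T$. Dependencies outside $\Lambda$ merge rows into classes, and the size of a class enters the second bound in (6) only logarithmically.

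*Proof:* By (1) and Lemma 1, failure means that $X_c\in\rho F_c$ for some $c$. Fix $\mathbf h$ and write each $F_c$ as a disjoint union of intervals. The values of $\mathbf s$ that cause failure then form a union of planks whose half-widths sum to $\rho W$. Lemma 2 gives the first inequality in (4), and Jensen's inequality gives the second.

The upper bound in (5) follows from (3) and (4). For the lower bound, note that $F_c\subseteq[-K,K]$ with $K=2\|\mathbf h\|_2/\alpha_r$. Hence

$$\Pr\{X_c\in\rho F_c\mid\mathbf h\}\ge\frac{\rho|F_c|}{\sqrt{2\pi}}\Big(1-\frac{\rho^2K^2}{2}\Big).$$

For $c\ne c'$, the density of $(X_c,X_{c'})$ is at most $1/(2\pi\sin\theta_{cc'})<\infty$. Both classes therefore cause failure with conditional probability at most $2\rho^2K^2/(\pi\sin\theta_{cc'})$. All moments of $K$ are finite, so Bonferroni's inequality, averaged over $\mathbf h$, proves (5).

Finally, $\frac12|F_c|$ is at most $T\sum_{j\in c}1/a_j$, and also at most $(T+\max_{j\in c}|\mathbf w_j^T\mathbf h|)/a_c$. Taking expectations and using Šidák's lemma gives (6). ∎

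Next we express the guarantee in the parameters of (2).

**Corollary 1.** *Under the same assumptions,*

$$P_s\ \ge\ \mathrm E\Big[2Q\Big(\frac{\rho mM_k}{\alpha_r}\Big)\Big]\ \ge\ 2Q\Big(\frac{\rho m\mu_k}{\alpha_r}\Big)\ \ge\ 2Q\Big(\frac{\sigma}{\sigma_u}\cdot\frac{m\sqrt{2\ln(2k)}}{\alpha_r}\Big).\tag{7}$$

*The first of these bounds exceeds $P_{PE}(\beta)$ whenever $P_{PE}(\beta)\ge0.036$.*

The worked example of [4] has $d=9$, $p=18$, $r=2$, $\ell=14$, $\alpha_r=0.75$ and $\sigma/\sigma_u=0.01$. The value of (2) reported there is $0.744$, while even the last bound in (7) is above $0.90$.

At high SNR the failure bound improves by an unbounded factor. The one from (7) is $O(\rho)$, whereas $1-P_{PE}(\beta)\ge\max\{1-g(\beta),\,1-2Q(\beta\rho)\}$. The first term is $O(\rho)$ only if $\beta\to\infty$, and then the second is not.

*Proof:* Since $W\le mT/\alpha_r$, the bounds (7) follow from (4), stochastic domination and Jensen's inequality.

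For the comparison, put $v=m\beta\sigma/(2\alpha_r\sigma_u)$ and $A=[1-2Q(\beta/2)]^k$. Restricting the expectation in (7) to the event $M_k\le\beta/2$ shows that it exceeds $A\cdot2Q(v)$. On the other hand, $g(\beta)\le1-2Q(\beta/2)$ and (3) give

$$P_{PE}(\beta)\le A\,e^{-2\sqrt{2/\pi}\,v}.$$

At $v=2.1$ we have $e^{-2\sqrt{2/\pi}v}<0.0351$ and $2Q(v)>0.0357$. The concave function $\ln(2Q(v))+2\sqrt{2/\pi}\,v$ vanishes at zero, so it is nonnegative on $[0,2.1]$. The assumption $P_{PE}(\beta)\ge0.036$ places $v$ in this interval. ∎

### B. Discussion on the ROPP

The bound (7) uses only the inequalities $a_j\ge\alpha_r$ for the true co-support. Since $\alpha_r$ is a minimum over all co-supports, one might hope that it also restricts the directions $\mathbf n_c$, and so permits a better bound. The next lemma shows that it does not restrict them at all.

**Lemma 3.** *Let $k\ge m$ and $0<\varepsilon<1$, and let $\mathbf N\in\mathbb R^{m\times r}$ have unit rows $\mathbf n_j^T$. There is a matrix $\mathbf B\in\mathbb R^{m\times k}$ with unit rows such that, for all sufficiently small $a>0$, the dictionary*

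$$\boldsymbol\Omega=\begin{pmatrix}\mathbf 0&\mathbf I_k\\ a\mathbf N&\sqrt{1-a^2}\,\mathbf B\end{pmatrix}$$

*satisfies $(1-\varepsilon)a\le\alpha_r\le a$.*

*Proof:* Let $\kappa_{jj}=0$, and let the $\kappa_{ji}$ with $i\ne j$ be distinct numbers from $\{1,2,4,8,\dots\}$. Obtain $\mathbf B$ by normalizing the rows of the matrix $(\zeta^{\kappa_{ji}})$. The normalizing factors tend to one as $\zeta\downarrow0$.

Fix a set $I$ of columns. Each term of a minor $\det\mathbf B_{J,I}$ corresponds to a matching of $I$ into the rows. Its exponent of $\zeta$ determines, by binary expansion, the off-diagonal positions used. The remaining columns of $I$ must be matched diagonally. Thus distinct matchings have distinct exponents, even for different $J$. We may therefore fix $\zeta$ so small that:

- all square minors of $\mathbf B$ are nonzero;
- of any two minors on the same columns and different row sets, one is at most $\varepsilon/(3m)$ times the other in absolute value.

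Take any $k+1$ rows of $\boldsymbol\Omega$. Let $J$ index those in the lower block, and let $I$ index the upper rows that were not taken, so that $|J|=|I|+1$. By Cramer's rule there are coefficients $\lambda_j$, proportional to $\pm\det\mathbf B_{J\setminus\{j\},I}$, with

$$\sum_{j\in J}\lambda_jB_{ji}=0\quad(i\in I),\qquad\qquad\sum_{j\in J}|\lambda_j|=1 .$$

All but the largest of the $|\lambda_j|$ sum to at most $\varepsilon/3$. So $\mathbf f=\sum_j\lambda_j\mathbf n_j$ has norm at least $1-2\varepsilon/3$. Give each upper row $i\notin I$ the coefficient $-\sqrt{1-a^2}\sum_j\lambda_jB_{ji}$. This expresses $(a\mathbf f,\mathbf 0)$ as a combination of our $k+1$ rows, with all coefficients in $[-1,1]$.

Let $\mathbf w$ be any one of these rows. The last $k$ coordinates of the other $k$ rows form an invertible matrix, because the minors of $\mathbf B$ are nonzero, and its inverse stays bounded as $a\to0$. Their first $r$ coordinates are $O(a)$. Hence some vector $\mathbf z=(\mathbf f/\|\mathbf f\|_2,\boldsymbol\xi)$ with $\|\boldsymbol\xi\|_2=O(a)$ is orthogonal to those $k$ rows.

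Taking the inner product of our combination with $\mathbf z$ gives $|\mathbf w^T\mathbf z|\ge a\|\mathbf f\|_2$. The distance from $\mathbf w$ to the span of the other $k$ rows is thus at least $a\|\mathbf f\|_2/\|\mathbf z\|_2$, which is at least $(1-\varepsilon)a$ for small $a$. There are finitely many choices of rows, so $\alpha_r\ge(1-\varepsilon)a$. Taking the upper block as the co-support shows that $\alpha_r\le a$. ∎

We apply the lemma to equally spaced directions in a plane, a configuration that Kunisky [10] proposed as extremal for Gaussian minima.

**Theorem 2.** *Fix $m\ge r\ge2$ and $v>0$. For each $k\ge m$ there are a dictionary of size $(k+m)\times(k+r)$, a co-support with co-rank and co-sparsity $k$, and a noise level such that, as $k\to\infty$,*

$$\frac{\rho m\mu_k}{\alpha_r}\to v,\qquad\rho\omega\to v,\qquad\lim P_s\le2Q\Big(\frac{2v}{\pi}\Big),\qquad P_{PE}\big(2\sqrt{2\ln k}\big)\to\Big[2Q\Big(\frac{2v}{m}\Big)\Big]^m .$$

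Along this sequence Corollary 1 guarantees $2Q(v)$ in the limit. So at any level of success, no guarantee in terms of $p,d,r,\ell,\alpha_r$ can tolerate more than $\pi/2$ times the noise amplitude allowed by (7), which is less than 4 dB. The first two limits show that the high-SNR constant $m\mu_k/\alpha_r$ cannot be reduced by any fixed factor.

The theorem also refutes (2). For $m=100$ and $v=10$, the limit of $P_s$ is at most $2Q(20/\pi)<3\cdot10^{-10}$, while the asserted lower bound tends to $[2Q(0.2)]^{100}>3\cdot10^{-8}$. Consequently no valid guarantee can exceed (2) for all values of the parameters.

*Proof:* Take $\mathbf n_j=(\cos\frac{\pi j}m,\sin\frac{\pi j}m,0,\dots,0)$ in Lemma 3, with $\varepsilon=1/k$ and with $a\to0$ sufficiently fast. Let $\Lambda$ be the upper block. Then $T$ is distributed as $M_k$, all classes are singletons, and $\omega=m\mu_k/a$.

Set $t=v/m$ and $\rho=ta/\sqrt{2\ln k}$. The first two limits follow from $\alpha_r/a\to1$. The last follows from $\rho\sigma_u/\sigma\to1$ and $g(2\sqrt{2\ln k})=1-1/(k\sqrt{\pi\ln k})$.

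By Lemma 1, success means that

$$\Big|\mathbf n_j^T\mathbf s+\frac{t\,\mathbf w_{k+j}^T\mathbf h}{\sqrt{2\ln k}}\Big|>\frac{tT}{\sqrt{2\ln k}},\qquad j=1,\dots,m.$$

In probability, the second term on the left tends to $0$ and the right side tends to $t$. Hence $P_s\to\Pr\{\min_j|\mathbf n_j^T\mathbf s|>t\}$, which can be computed in the plane.

The lines orthogonal to the $\mathbf n_j$ cut the plane into $2m$ wedges $C_i$ of angle $\pi/m$, with unit bisectors $\mathbf b_i$. A point of $C_i$ farther than $t$ from both bounding lines lies in $C_i+L\mathbf b_i$, where $L=t/\sin\frac{\pi}{2m}\ge2v/\pi$. For $\mathbf z\in C_i$ we have $\mathbf b_i^T\mathbf z=\max_{i'}\mathbf b_{i'}^T\mathbf z\ge|\mathbf b_1^T\mathbf z|$. With $\phi$ the planar Gaussian density, it follows that

$$\lim P_s\le\sum_i\int_{C_i}e^{-L\mathbf b_i^T\mathbf z-L^2/2}\phi(\mathbf z)\,d\mathbf z\le\int e^{-L|\mathbf b_1^T\mathbf z|-L^2/2}\phi(\mathbf z)\,d\mathbf z=2Q(L).\qquad∎$$

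### C. The Failure Probability at Finite SNR

In the limit (5), rows are merged only if their projections are exactly parallel. At a given noise level, nearly parallel classes also tend to cause failure together. We account for this with a covering quantity.

**Definition 2.** Let $\delta_c=\rho/a_c$ and $D_{cc'}=\max\{\sin\theta_{cc'},\delta_c,\delta_{c'}\}$. For a nonempty set $S$ of classes let $D(S)=\max_{c,c'\in S}D_{cc'}$. The *covering width* $H$ is the minimum of $\sum_iD(S_i)$ over all families of sets $S_i$ that cover the classes.

**Theorem 3.** *For every dictionary and co-support, if $\rho\le\min_ca_c$, and in particular if $\sigma\le\alpha_r\sigma_u$, then*

$$\frac{k}{220\,\ell}\cdot\frac{H}{1+\ln q}\ \le\ 1-P_s\ \le\ 4\sqrt{\ln(2p)}\;H .$$

Since $\ell/k\le p/(d-r)$, the deterministic quantity $H$ gives the failure probability up to logarithmic factors whenever the redundancy $p/(d-r)$ is bounded. All the dictionaries tested in [4] have $p/(d-r)<3$. The lower bound combines a finite version of Frostman's lemma [11, Ch. 8] with a second-moment argument in the style of Córdoba [12].

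*Proof:* We begin with the upper bound. It suffices to show that the rows in a set $S$ of classes cause failure with probability at most $4\sqrt{\ln(2p)}\,D$, where $D=D(S)$. We may assume that $D\le1/2$.

Fix $c_0\in S$ and write $X_c=\pm\cos\theta_{cc_0}X_{c_0}+X_c'$ for $c\in S$. The family $(X_c')$ is independent of $X_{c_0}$, and its variances are at most $D^2$. If $|Y_j|\le T$ for some $j\in c\in S$, then (1) gives

$$\frac{\sqrt3}2|X_{c_0}|\le DT+\max_{c\in S,\ j\in c}\Big|X_c'+\frac\rho{a_j}\mathbf w_j^T\mathbf h\Big| .$$

The right side is independent of $X_{c_0}$ and has mean at most $(1+\sqrt2)\mu_pD$. By (3), this event has probability at most $\sqrt{8/(3\pi)}\,(1+\sqrt2)\mu_pD\le4\sqrt{\ln(2p)}\,D$.

For the lower bound we first assign weights to the classes. The sine of the angle is a metric on lines, so $D_{cc'}$ satisfies the triangle inequality. Choose weights $\nu_c\ge0$ with the largest total $\bar\nu$, subject to $\sum_{c\in S}\nu_c\le D(S)$ for all $S$. Call $S$ *tight* if equality holds. By maximality, every class lies in a tight set.

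Scan the tight sets in decreasing order of $D(S)$, and keep each one that is disjoint from those already kept. For a kept $S$, let $S^*$ be the union of the tight sets $S'$ that meet $S$ and have $D(S')\le D(S)$. The sets $S^*$ cover the classes, and $D(S^*)\le3D(S)$. Since the kept sets are tight and disjoint,

$$H\le3\bar\nu.\tag{8}$$

Discard the classes of weight zero. Fix $c$, and list the classes as $c_1=c,c_2,\dots$ in increasing order of $D_{cc_i}$. Let $\bar\nu_i$ be the weight of the first $i$ of them. The constraint on the weights and the triangle inequality give $\bar\nu_i\le2D_{cc_i}$. Therefore

$$\sum_{c'}\frac{\nu_{c'}}{D_{cc'}}\le2\sum_i\frac{\bar\nu_i-\bar\nu_{i-1}}{\bar\nu_i}\le2\Big(1+\ln\frac{\bar\nu}{\nu_c}\Big).$$

The entropy of the distribution $\nu_c/\bar\nu$ is at most $\ln q$, so

$$\sum_{c,c'}\frac{\nu_c\nu_{c'}}{D_{cc'}}\le2\bar\nu(1+\ln q).\tag{9}$$

Next we define one failure event per class. Pick $j\in c$ with $a_j=a_c$, and let

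$$E_c=\{|Y_j|<\tau<T\},\qquad\tau=\frac{\sqrt\pi\,k}{4\ell}.$$

Since $\delta_c\le1$, the variance of $Y_j=X_c/\delta_c+\mathbf w_j^T\mathbf h$ is at most $2/\delta_c^2$, and at most half of that variance comes from $\mathbf h$. The first fact, with $\tau\le\sqrt\pi/4$, gives $\Pr\{|Y_j|<\tau\}\ge\tau\delta_c/2$.

The second fact shows that, given $Y_j$, each $Y_i$ with $i\in\Lambda$ has variance at least $1/2$. It therefore lies in $[-\tau,\tau]$ with conditional probability at most $2\tau/\sqrt\pi=k/(2\ell)$. The event $T\le\tau$ requires $k$ such rows, so by Markov's inequality its conditional probability is at most $1/2$. Thus $\Pr\{E_c\}\ge\tau\delta_c/4$.

Given $\mathbf h$, the event $E_c$ confines $X_c$ to an interval of length $2\tau\delta_c$. Bounding the one- and two-dimensional Gaussian densities by their maxima gives

$$\Pr\{E_c\cap E_{c'}\}\le\min\Big\{\tau\delta_c,\ \tau\delta_{c'},\ \frac{2\tau^2\delta_c\delta_{c'}}{\pi\sin\theta_{cc'}}\Big\}\le\frac{\tau\delta_c\delta_{c'}}{D_{cc'}},$$

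where the third term is omitted if $c=c'$.

Now let $Z=\sum_c(\nu_c/\delta_c)\mathbf 1_{E_c}$. We have $\mathrm EZ\ge\tau\bar\nu/4$, and (9) gives $\mathrm EZ^2\le2\tau\bar\nu(1+\ln q)$. Thresholding fails when $Z>0$. By the Cauchy–Schwarz inequality and (8),

$$1-P_s\ge\frac{(\mathrm EZ)^2}{\mathrm EZ^2}\ge\frac{\tau H}{96(1+\ln q)}\ge\frac{kH}{220\,\ell\,(1+\ln q)}.\qquad∎$$

### D. The Finite-Difference Dictionary Revisited

Let $\boldsymbol\Omega_{DIF}$ consist of the $2d$ normalized cyclic horizontal and vertical differences of a $\sqrt d\times\sqrt d$ image, with $d\ge9$. A co-support of co-rank $d-r$ corresponds to a partition of the image into $r$ connected regions, on each of which $\mathbf x$ is constant.

**Corollary 2.** *For every co-support of $\boldsymbol\Omega_{DIF}$,*

$$P_s\ge2Q\big(12\rho\sqrt{rd\ln(4d)}\big).$$

*Conversely, let the regions be a regular grid of $r$ equal squares, with $4\le r\le d/4$. If $d\to\infty$ and $\rho\sqrt{rd\ln d}\to\infty$, then $P_s\to0$.*

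For such grids the critical value of $\sigma/\sigma_u$ is therefore of order exactly $(rd\ln d)^{-1/2}$, and no partition is worse, however long its boundaries. In comparison, these grids have $m=2\sqrt{rd}$ and $\alpha_r\le\sqrt{r/d}$. For (2) to reach $1/2$, the parameter $\beta$ must be at least of order $\sqrt{\ln d}$, which forces $\sigma/\sigma_u=O(1/(d\sqrt{\ln d}))$. The SNR required by (2) is thus too large by a factor of order at least $d/r$.

*Proof:* Let the regions have sizes $d_1\ge\dots\ge d_r$ and indicator vectors $\mathbf 1_i$. A row joining regions $i<i'$ projects to $\pm(\mathbf 1_i/d_i-\mathbf 1_{i'}/d_{i'})/\sqrt2$. The classes are therefore the pairs of adjacent regions, and $1/a_c\le\sqrt{2d_{i'}}$.

The adjacency graph of the regions is simple and embeds in the torus. By Euler's formula, its first $n$ vertices span at most $3n$ edges. Summation by parts gives

$$\sum_c\frac1{a_c}\le3\sum_i\sqrt{2d_i}\le3\sqrt{2rd}.$$

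The first claim now follows from (4) and (6), since $\mu_k+\mu_{|c|}\le2\sqrt{2\ln(4d)}$.

For the converse, choose greedily at least $d/13$ pixels whose five-point neighborhoods are disjoint. For each of them, consider the event that its noise exceeds $\sigma\sqrt{\ln d}$ while the noise at its four neighbors is negative. These events are independent and have probability $Q(\sqrt{\ln d})/16$. Since $d\,Q(\sqrt{\ln d})\to\infty$, one of them occurs with probability tending to one. Every $\widetilde\Lambda$ contains a row at that pixel, so in this case $T\ge\tau:=\sqrt{(\ln d)/2}$.

Now take $\lfloor r/2\rfloor$ disjoint pairs of adjacent squares, and one row joining each pair. The corresponding $Y_j$ are independent, with variance at most $2/\delta^2$, where $\delta=\min\{1,\rho\sqrt{d/r}\}$. Lemma 1 and (3) give

$$P_s\le\Pr\{T<\tau\}+\exp\big(-\lfloor r/2\rfloor\,\tau\delta/\sqrt\pi\big).$$

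This tends to zero because $r\tau\delta=\min\{r\tau,\ \rho\tau\sqrt{rd}\}\to\infty$. ∎

## V. Relation to Earlier Work

The closest work is [4], from which we take the model, the algorithm, the ROPP, and the observation that only $k$ independent rows of $\Lambda$ need to be controlled. That paper bounds the noise and the signal separately, on either side of a fixed level $\beta\sigma$. We condition on $\mathbf h$ and keep the random level $T$, which is what makes (5) exact.

Guarantees for other analysis pursuit methods are given in [3], [13], [14], [15]. They treat $\ell_1$ and greedy recovery from linear measurements, and do not estimate the probability studied here. For difference operators on graphs, exact recovery of the jump set is studied in [16], under a lower bound on the smallest jump.

On the probabilistic side, Gordon, Litvak, Schütt and Werner [17] estimated Gaussian minima through sums of reciprocal standard deviations, like the first sum in (6). Lemma 2 adapts the work of Bakaev and Polyanskii [7], and we claim no novelty for it. Kunisky [10] computed the distribution of the minimum for the planar configuration in Theorem 2, and conjectured that it is stochastically the smallest possible.

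The examples in [5] and [10] contradict a step in the proof of (2). They do not by themselves contradict (2), because a very small $\alpha_r$ could compensate. Lemma 3, which uses the familiar device of lexicographic perturbation, excludes this possibility.

## VI. Conclusions

We have shown that a single number, the confusion width, gives a guarantee for analysis thresholding at every noise level and the exact failure rate at high SNR. The guarantee improves on the bound of Peleg and Elad whenever that bound is at least $0.036$, and at very small values their bound can be false. At finite SNR, the covering width determines the failure probability up to logarithmic and redundancy factors. Three questions remain open:

1. What is the exact worst case in terms of the ROPP? Corollary 1 and Theorem 2 differ by a factor $\pi/2$ in the noise amplitude, and Lemma 3 ties this gap to the conjecture of [10].
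2. How far can the logarithmic gap in Theorem 3 be reduced?
3. Can $\omega$ serve as an objective in dictionary learning? Unlike $\alpha_r$, it can be estimated by sampling $\mathbf h$, with no search over all co-supports.
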